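# Stratifying Epistemic Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Epistemic splitting allows an epistemically stratified program to be evaluated layer by layer, and implies that it has at most one world view. We prove a converse for finite ground programs, under Gelfond's 1991 semantics (G91) and under Founded Autoepistemic Equilibrium Logic (C19). Call an objective constraint *local* if it only relates atoms that the program already connects outside subjective literals. If a program has at most one world view under every set of local constraints then, whatever cycles it contains, it is equivalent to a stratified program of polynomial size with auxiliary atoms. One stratified program serves for all sets of local constraints, which are added to it in renamed copies.

More generally, a program has at most $2^k$ world views under every set of local constraints if and only if it is equivalent, in this sense, to $k$ binary choices followed by a stratified program. The translation preserves normality and takes randomised time polynomial in the program size and in $2^k$. Under G91 it needs $O(n/\log n)$ layers for $n$ queried atoms, which is optimal for polynomial size when $k=0$. No randomised polynomial-time translation exists for all programs that merely have at most one world view, unless the polynomial hierarchy collapses.

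## 1 Introduction

Epistemic specifications (Gelfond 1991) extend disjunctive logic programs with *subjective literals* $\mathbf K\,l$ and $\mathbf M\,l$, which test whether $l$ holds in all or in some stable models. A program denotes a number of *world views*, each of them a set of stable models. When a subjective literal helps to determine the models that it tests, the program has an epistemic cycle. The meaning of such cycles has been disputed for three decades (see Fandinno et al. 2022).

Cabalar, Fandinno and Fariñas del Cerro (2021) isolated a part of the language on which agreement can be demanded. Their *epistemic splitting* property says that rules which only query a subprogram can be evaluated after it. Under any semantics that has this property and extends Answer Set Programming (ASP), a finite epistemically stratified program has at most one world view, and all these semantics agree on it (Fandinno 2019). For problems with several solutions, Cabalar et al. proposed placing some choice rules below a stratified program. These results, like the splitting theorem of Watson (2000), give sufficient conditions for modular evaluation. They do not say which cyclic programs could have been written without cycles, or at what cost.

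In this paper we characterise those programs, for a notion of equivalence that allows constraints to be added. A stratified program keeps at most one world view when objective constraints are added inside its layers. Such *local* constraints can be defined for any program, and we call *ambiguity* the largest number of world views that can be obtained by adding them. For finite ground programs under G91 or C19, our Main Theorem states that the following are equivalent:

1. The program has ambiguity at most $2^k$.
2. It can be replaced, for all local constraints at once, by $k$ choices followed by a stratified program.
3. It has such a replacement of size polynomial in its own size and in $2^k$.

The substance is the polynomial bound, since a stratified program of exponential size can simply try all truth values of the subjective literals. As a consequence, under a polynomial bound on ambiguity, world view existence can be decided by a randomised algorithm with polynomially many calls to an ASP solver. For unrestricted programs under G91, this problem is $\Sigma^p_3$-complete (Truszczyński 2011). We also bound the number of layers from both sides, and show that plain uniqueness of the world view is not enough for an efficient translation unless the polynomial hierarchy collapses.

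The closest earlier results come from complexity theory. Gilboa et al. (2025) place the problem of deciding whether a succinct tournament has a winner in $\mathrm S^p_2$, which is contained in $\mathrm{ZPP}^{\mathrm{NP}}$ (Cai 2007). This gives a randomised algorithm for the example of Section 2, for one set of constraints at a time. Our proof borrows several ideas from the same area:

- elimination of candidates by sampling (Bshouty et al. 1996; Cai 2007);
- a case distinction on degrees, as in Yannakakis (1991);
- isolation by hashing (Valiant and Vazirani 1986);
- fixing random bits by a union bound (Adleman 1978);
- the census technique (Hemachandra 1989).

We begin with an example and the background. We then define stratified forms and give a general way of constructing them, which we apply to four existing semantics. Before concluding, we use conformant planning to show where the construction must stop.

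## 2 Motivation

**Example 1.** A committee awards scholarships to some of $n$ students. A *package* is a set $J\subseteq\{a_1,\dots,a_n\}$, and the regulations are a set $C$ of objective constraints on these atoms. Write $G\succ J$ when a strict majority of the committee prefers package $G$ to package $J$. The committee wants an admissible package that beats every other admissible package. ∎

A direct encoding uses the following rules, for $1\le i\le n$:

$$a_i\leftarrow \mathit{not}\ \mathit{not}\ a_i \tag{1}$$

$$\bot\leftarrow \mathbf M\,a_i,\ \mathit{not}\ \mathbf K\,a_i \tag{2}$$

$$\bot\leftarrow \mathit{beaten} \tag{3}$$

Rule (1) generates a package $J$. Rule (2) requires all stable models of a world view to agree on one package $G=\{a_i\mid \mathbf M\,a_i\text{ holds}\}$. We add a non-recursive definition of $\mathit{beaten}$, from the literals $a_i$, $\mathbf M\,a_i$ and their negations, that makes it true exactly when $G\succ J$.

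Once $G$ is assumed, the stable models are the admissible packages that $G$ does not beat. Hence $G$ yields a world view exactly when it is admissible and beats all other admissible packages. Since $\succ$ is asymmetric, there is at most one world view for every $C$.

This program behaves like a stratified one, but it is not stratified: the packages are filtered by a query about those same packages. If $\succ$ were a lexicographic order, we could stratify it by deciding one student per layer. Majority preference suggests no such order, and need not be transitive. We will see that a stratified encoding of polynomial size exists nevertheless. The proof uses only the fact that no $C$ produces two world views.

The constraints considered cannot be arbitrary if we want to cover all stratified programs. The program $\{a\vee b,\ \ c\leftarrow\mathbf K\,a\}$ is stratified, but adding $\bot\leftarrow b,c$ gives the two world views $[\{a\},\{b\}]$ and $[\{a,c\}]$. This constraint joins two layers. We will therefore allow only constraints on atoms that are already connected objectively.

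## 3 Background of ASP and Epistemic Specifications

All programs are finite and ground. An *objective literal* is $\top$, $\bot$, $a$, $\mathit{not}\ a$ or $\mathit{not}\ \mathit{not}\ a$, for an atom $a$. A *subjective literal* is $\mathbf K\,l$, $\mathbf M\,l$, $\mathit{not}\ \mathbf K\,l$ or $\mathit{not}\ \mathbf M\,l$, for an objective literal $l$. A rule $r$ has a disjunction of atoms $\mathit{Head}(r)$ as its head and a conjunction of literals as its body. Its *objective atoms* are those in its head or in its objective literals.

A rule is a *constraint* if its head is empty. A program is *normal* if its heads have at most one atom, and *objective* if it has no subjective literals. We write $|\Pi|$ for the size of $\Pi$. Logarithms are to base 2.

The set of stable models of an objective program $\Pi$ is $\mathrm{SM}[\Pi]$. For sets of interpretations, let

$$\mathbb W\sqcup\mathbb W'=\{I\cup I'\mid I\in\mathbb W,\ I'\in\mathbb W'\}.$$

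We use the splitting theorem of Lifschitz and Turner (1994) freely. In particular, objective constraints just filter stable models, and the stable models of programs over disjoint atoms combine by $\sqcup$.

A non-empty set $\mathbb W$ of interpretations satisfies $\mathbf K\,l$ if all its members satisfy $l$, and $\mathbf M\,l$ if some member does. The reduct $\Pi^{\mathbb W}$ replaces each subjective literal by its truth value. We call $\mathbb W$ a *G91-world view* if $\mathbb W=\mathrm{SM}[\Pi^{\mathbb W}]$.

Given $\mathbb W$, say that a rule $r$ *supports* a set of atoms $Z$ at $I$, *avoiding* a set of atoms $Y$, if:

- $\mathit{Head}(r)$ meets $Z$ and does not meet $I\setminus Z$;
- the body is true, with objective literals evaluated in $I$ and subjective ones in $\mathbb W$;
- the body has no literal $a$ with $a\in Z$, and no literal $\mathbf K\,a$ with $a\in Y$.

The set $\mathbb W$ is *unfounded* if there is a non-empty family of pairs $\langle Z,I\rangle$, with $I\in\mathbb W$ and $Z\cap I\neq\emptyset$, such that no rule supports any of these $Z$ at its $I$ avoiding the union of all the sets $Z$. The *C19-world views* are the G91-world views that are not unfounded (Cabalar et al. 2019). As in Fandinno (2019), $\mathbf M\,l$ is read as $\mathit{not}\ \mathbf K\,\mathit{not}\ l$. The two semantics agree when every $\mathbf K$ is in the scope of negation (Cabalar et al. 2019, Proposition 2).

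A semantics satisfies *supra-ASP* if each objective program has its set of stable models as its only world view, and has none when that set is empty.

Suppose that a program is divided into a bottom, whose atoms all lie in a set $U$, and a top, whose objective atoms all lie outside $U$. A semantics satisfies *epistemic splitting* if the world views of every such program are the sets $\mathbb W_b\sqcup\mathbb W_t$ obtained as follows. The set $\mathbb W_b$ is a world view of the bottom, and $\mathbb W_t$ is a world view of the top after its subjective literals over $U$ have been evaluated in $\mathbb W_b$. Both G91 and C19 satisfy supra-ASP and epistemic splitting (Cabalar et al. 2021; Fandinno 2019).

Finally, $\mathit{Choice}(c)$ is the rule $c\leftarrow\mathit{not}\ \mathbf K\,\mathit{not}\ c$. Under both semantics its world views are $[\emptyset]$ and $[\{c\}]$.

## 4 Stratified forms

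Fix a program $\Pi$ with a non-empty set of atoms $\mathit{At}$. Let $Q\subseteq\mathit{At}$ be a non-empty set containing all atoms that occur in subjective literals, and let $n=|Q|$. We assume that $\Pi$ comes with two further pieces of data.

- A partition $\mathcal B$ of $\mathit{At}$ into *blocks*, such that the objective atoms of each rule lie in one block.
- A set $D$ of *defined* atoms. Each rule whose head meets $D$ must have a single head atom, and these rules must be stratified in the ordinary sense. That is, $D$ can be ranked so that an atom of $D$ in an objective body literal of such a rule has rank at most that of the head, and smaller rank if it occurs under negation.

The atoms outside $D$ are *visible*. We can always take the finest partition and $D=\emptyset$, which is the case described in the abstract. Declaring atoms as defined weakens the hypothesis of our theorem, because constraints will not be allowed to mention them. In Example 1 we take one block, and all atoms other than the $a_i$ are defined.

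**Definition 1 (Ambiguity).** A *local constraint* is an objective constraint whose atoms are visible and lie in one block. A *context* is a finite set of local constraints. The *ambiguity* of $\Pi$ under a semantics is the largest number of world views of $\Pi\cup C$, over all contexts $C$. ∎

For instance, Cabalar et al. (2021) give $\{p\vee q,\ \ s\leftarrow p,\mathbf K\,q\}$ as a program that cannot be split. With $s$ defined, its ambiguity is 1.

**Definition 2 (Layered program).** A *layered program* with $k$ choices and $d\ge1$ layers has the form

$$\Gamma=\{\mathit{Choice}(c_1),\dots,\mathit{Choice}(c_k)\}\cup\Gamma_1\cup\dots\cup\Gamma_d .$$

Its atoms are divided into disjoint sets $A_0=\{c_1,\dots,c_k\},A_1,\dots,A_d$. The objective atoms of $\Gamma_j$ lie in $A_j$, and the atoms of its subjective literals lie in $A_0\cup\dots\cup A_{j-1}$. ∎

The layered programs without choices are the epistemically stratified programs. Repeated splitting gives the following description.

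**Observation 1.** Consider any semantics that satisfies supra-ASP and epistemic splitting, and gives $\mathit{Choice}(c)$ the two world views above. The world views of a layered program are the sets

$$[I_0]\sqcup\mathbb W_1\sqcup\dots\sqcup\mathbb W_d ,$$

where $I_0\subseteq A_0$, and each $\mathbb W_j$ is non-empty and consists of the stable models of $\Gamma_j$ after its subjective literals have been evaluated in the preceding factors. In particular, each $I_0$ gives at most one world view. ∎

We always understand the world views of a layered program in this sense.

A *copy* is an injective map $\sigma$ from the visible atoms of $\Pi$ to $A_1\cup\dots\cup A_d$ that sends the visible atoms of each block into a single $A_j$. Given a layered program $\Gamma$ with a set of copies, let $\Gamma[C]$ be $\Gamma$ together with the renamed constraints $\sigma(C)$, for all its copies $\sigma$. This is again a layered program.

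**Definition 3 (Stratified form).** A layered program $\Gamma$ with a set of copies is a *stratified form* of $\Pi$ if, for every context $C$, the map

$$\mathbb W\mapsto\{I\cap\mathit{At}\mid I\in\mathbb W\}$$

is a bijection from the world views of $\Gamma[C]$ to those of $\Pi\cup C$. Its size includes the size of the copies. ∎

Taking $C=\emptyset$ gives ordinary equivalence up to auxiliary atoms. Input facts can be treated as contexts too. For each possible fact $a$, add a new block $\{a'\}$ and the rules $a'\leftarrow\mathit{not}\ \mathit{not}\ a'$ and $a\leftarrow\mathbf K\,a'$. By splitting, the constraint $\bot\leftarrow\mathit{not}\ a'$ then acts as the fact $a$.

Observation 1 immediately gives one direction of our characterisation.

**Proposition 1.** *If $\Pi$ has a stratified form with $k$ choices, its ambiguity is at most $2^k$.* ∎

Before constructing stratified forms, we show that they cannot always be both small and shallow.

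**Theorem 1.** *For each $n\ge1$ there is a normal program of size $O(n)$, with $n$ queried atoms and ambiguity 1 under G91 and C19, such that every stratified form with $k$ choices, $d$ layers and $z$ atoms satisfies*

$$d\,\log(z+2)\ \ge\ n-k .$$

*Proof.* Take rules (1) and (2), the fact $w_{n+1}$, the constraint $\bot\leftarrow\mathit{not}\ w_1$ and, for $1\le i\le n$, the rules

$$
\begin{aligned}
w_i&\leftarrow a_i,\ \mathit{not}\ \mathbf M\,a_i &\qquad w_i&\leftarrow w_{i+1},\ a_i\\
w_i&\leftarrow w_{i+1},\ \mathit{not}\ \mathbf M\,a_i &\qquad w_i&\leftarrow w_1 .
\end{aligned}
$$

There is a single block, and we take $D=\emptyset$. Every $\mathbf K$ is negated, so the two semantics agree.

Assume a package $G$ and generate a package $J$. The atom $w_1$ is derived exactly when $J\ge G$ lexicographically, and then all the $w_i$ are derived. Thus all the $w_i$ hold in every stable model, and a context just selects a set of admissible packages. If this set is non-empty, the only world view is that of its largest member. Otherwise there is none. So the ambiguity is 1.

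Let $C_G$ be a context that admits exactly the packages $J\le G$. Fix a stratified form $\Gamma$ and a set $I_0\subseteq A_0$, and evaluate $\Gamma[C_G]$ as in Observation 1. The *profile* of layer $j$ is "failure" if that layer or an earlier one has no stable model. Otherwise it is the set of pairs of an atom of $A_j$ and a truth value that this atom takes in $\mathbb W_j$.

Consider an interval of values of $G$ on which the earlier profiles are constant and are not failures. On this interval, layer $j$ is a fixed objective program with constraints that become weaker as $G$ grows. Its set of stable models can therefore only grow. A profile other than failure has between $|A_j|$ and $2|A_j|$ elements. Hence the interval divides into at most $|A_j|+2\le z+2$ intervals on which the profile of layer $j$ is constant.

By induction, each $I_0$ gives at most $(z+2)^d$ sequences of profiles. Every $G$ is the package of a world view of $\Gamma[C_G]$, and the profiles of that world view determine $G$. Therefore $2^k(z+2)^d\ge2^n$. ∎

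This is a variant of the mind-change argument for bounded queries (Beigel 1991).

## 5 Constructing stratified forms

### 5.1 Presentations

We first describe world views in a way that separates the program from the context. A *point* is a pair $\langle B,J\rangle$ where $B$ is a block and $J\subseteq B\setminus D$. There are at most $2^\alpha$ points, where $\alpha=|\mathit{At}|$. A context determines the set of points

$$X(C)=\{\langle B,J\cap B\rangle\mid B\in\mathcal B,\ J\subseteq\mathit{At}\setminus D,\ J\models C\}.$$

Every set that contains a point of each block has this form, since each missing point can be forbidden by one local constraint.

**Definition 4 (Presentation).** A *presentation* of $\Pi$ under a semantics consists of a set of $N\ge1$ *bits*, a non-empty family $E$ of sets of bits called *codes*, and a function $f$ that maps each code and point to a set of bits. Each code $e$ assigns truth values to the subjective literals of $\Pi$, and $\Pi^e$ is the result of substituting them. For a set $X$ of points, let

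$$\mathit{Sol}(X)=\Big\{e\in E\ \Big|\ e=\bigcup_{p\in X}f(e,p)\Big\}.$$

We require that:

1. $\mathit{Sol}(X)=\emptyset$ if some block has no point in $X$;
2. for every context $C$, the map $e\mapsto\mathrm{SM}[\Pi^e\cup C]$ is a bijection from $\mathit{Sol}(X(C))$ to the world views of $\Pi\cup C$. ∎

A semantics has *efficient presentations* if each program has a presentation with the following properties. The number $N$ is polynomial in $|\Pi|$. The number $|E|$, membership in $E$ and the truth values are computable from $\Pi$ in polynomial time. The function $f$ is computable in polynomial time with an NP oracle, and without the oracle when $\Pi$ is normal.

For the rest of this section, fix an efficient presentation of a program of ambiguity at most $\nu=2^k$. The two requirements imply

$$|\mathit{Sol}(X)|\le\nu\qquad\text{for every set }X\text{ of points.}\tag{4}$$

Say that a point $p$ *refutes* $e$ if $f(e,p)\not\subseteq e$, and that it *witnesses* the bit $b$ of $e$ if $b\in f(e,p)\subseteq e$. Then $e\in\mathit{Sol}(X)$ exactly when no point of $X$ refutes $e$ and each bit in $e$ has a witness in $X$.

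The key consequence of (4) is that, in a large set of codes, the witnesses for some code must refute many of the others.

**Lemma 1.** *Let $S\subseteq E$ and $\Delta\ge0$. If every bit in every $e\in S$ has a witness that refutes at most $\Delta$ members of $S$, then $|S|\le\nu(2N\Delta+1)$.*

*Proof.* For each $e\in S$, let $X_e$ contain one such witness for each bit in $e$. No point of $X_e$ refutes $e$. Join two codes by an edge when a chosen witness of one refutes the other.

The graph has at most $N\Delta|S|$ edges, so its average degree is at most $2N\Delta$. By Turán's theorem it has an independent set $S'$ with $|S'|\ge|S|/(2N\Delta+1)$. Every member of $S'$ belongs to $\mathit{Sol}(\bigcup_{e\in S'}X_e)$. So $|S'|\le\nu$ by (4). ∎

### 5.2 Finding the solutions

Identify codes with vectors in $\mathbb F_2^N$. A *probe* is an affine map $h:\mathbb F_2^N\to\mathbb F_2^{j}$. Applied to a set $S\subseteq E$, it returns $e$ if $e$ is the only member of $S$ with $h(e)=0$, and returns a blank if there is no such unique member. A *random probe* is obtained by choosing $j\in\{1,\dots,N+1\}$ uniformly, and then $h$ uniformly. Let $\kappa=8(N+1)$.

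The next lemma is the isolation argument of Valiant and Vazirani (1986).

**Lemma 2.** *A random probe returns any given $e\in S$ with probability at least $1/(\kappa|S|)$.*

*Proof.* With probability $1/(N+1)$ we choose the $j$ with $2|S|\le2^j<4|S|$. Then $h(e)=0$ with probability $2^{-j}>1/(4|S|)$. Given this, pairwise independence shows that some other member of $S$ is sent to $0$ with probability at most $|S|2^{-j}\le1/2$. ∎

Let $s\ge2$ be an integer, which will trade size against layers. Put

$$t=\Big\lceil\frac{\log|E|}{\log s}\Big\rceil,\qquad \ell=4\nu N\kappa s,\qquad m=4\ell\,\big(\alpha(\ell t+1)+t+3\nu+5\big).$$

Fix lists $H_1,\dots,H_{t+1}$ of $m$ probes each. The following procedure receives a non-empty set $X$ of points. It starts with $S_0=E$ and performs two steps in each round $j=1,\dots,t$.

- **Sample.** Apply the probes of $H_j$ to $S_{j-1}$, obtaining a list $V_j$ of $m$ entries.
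- **Cover.** Choose a list $P_j$ of $\ell$ points of $X$, possibly with repetitions, that refutes as many entries of $V_j$ as possible.

A list refutes an entry if one of its points does, and blanks are never refuted. Call an arbitrary point, in $X$ or not, *light in round $j$* if it refutes at most $m/\ell$ of the entries of $V_j$ that $P_j$ does not refute. The round ends with

$$S_j=\{e\in S_{j-1}\mid P_j\text{ does not refute }e,\text{ and each bit in }e\text{ has a witness that is light in round }j\}.\tag{5}$$

After round $t$ there are two last steps.

- **Sample.** Apply $H_{t+1}$ to $S_t$, obtaining $V_{t+1}$.
- **Check.** Output the set of entries of $V_{t+1}$ that belong to $\mathit{Sol}(X)$.

The set $S_j$ depends on $X$ only through the short lists $P_1,\dots,P_j$. For this reason, one choice of probes can work for all the doubly exponentially many sets $X$.

**Lemma 3.** *If the probes are random and independent then, with probability at least $0.99$, every run of the procedure on every non-empty $X$ outputs $\mathit{Sol}(X)$.*

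*Proof.* Any lists $P_1,\dots,P_t$ of $\ell$ points, optimal or not, determine samples $V_j$ and sets $S_j$ through (5). Call the probes *good* if, for all such lists:

- (a) a point that is light in round $j$ refutes at most $2\kappa|S_{j-1}|/\ell$ of the members of $S_{j-1}$ that $P_j$ does not refute;
- (b) if $|S_t|\le3\nu$, then every member of $S_t$ occurs in $V_{t+1}$.

*The probes are good with high probability.* For (a), condition on $H_1,\dots,H_{j-1}$, and fix $P_1,\dots,P_j$ and a point $p$. The set $Z$ of members of $S_{j-1}$ refuted by $p$ and not by $P_j$ is now fixed, and does not depend on $H_j$.

Suppose that $|Z|>2\kappa|S_{j-1}|/\ell$. By Lemma 2, the entries of $V_j$ fall in $Z$ independently, each with probability greater than $2/\ell$. The point $p$ is light only if at most $m/\ell$ of them do. By the Chernoff bound, this has probability at most $\exp(-m/(4\ell))$.

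For (b), condition on $H_1,\dots,H_t$ and fix $P_1,\dots,P_t$ with $|S_t|\le3\nu$. A given member of $S_t$ is missed with probability at most $(1-1/(3\nu\kappa))^m\le\exp(-m/(4\ell))$.

In each case there are at most $2^{\alpha(\ell t+1)}$ choices of lists and points. The probability that the probes are not good is therefore at most

$$(t+3\nu)\,2^{\alpha(\ell t+1)}\exp(-m/(4\ell))\ \le\ \exp(-5)\ <\ 0.01 .$$

Now take good probes and any run on $X$.

*No solution is lost.* For each position of $P_j$, count the entries refuted by the point in that position and by no other position. These $\ell$ counts sum to at most $m$, so one of them is at most $m/\ell$. If some point of $X$ were not light, putting it in that position would improve $P_j$. Hence all points of $X$ are light. A member of $\mathit{Sol}(X)$ has its witnesses in $X$ and is not refuted by $P_j$. By induction, $\mathit{Sol}(X)\subseteq S_j$ for all $j$.

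*Few codes remain.* By (5) and (a), Lemma 1 applies to $S_j$ with $\Delta=2\kappa|S_{j-1}|/\ell$. It gives

$$|S_j|\le\frac{4\nu N\kappa}{\ell}\,|S_{j-1}|+\nu=\frac{|S_{j-1}|}{s}+\nu .$$

Thus $|S_t|\le|E|/s^t+2\nu\le3\nu$. By (b), the last sample contains every member of $\mathit{Sol}(X)$, so the output is correct. ∎

### 5.3 Turning the procedure into layers

In this subsection, "polynomial" means polynomial in $|\Pi|$, $\nu$ and $s$. A *query* about a Boolean vector $x$ and a set of points $X$ is a statement

$$\text{there are }p_1,\dots,p_r\in X\text{ and a string }w\text{ such that }R(x,p_1,\dots,p_r,w).$$

Here $r$ and $|w|$ are polynomial. The predicate $R$ is given by a polynomial-time algorithm, which may use an NP oracle unless $\Pi$ is normal.

**Lemma 4.** *Given a query and subjective literals $L_1,\dots,L_{|x|}$, we can construct in polynomial time a program $\Lambda$ whose objective atoms are fresh, with $r$ copies and a distinguished atom $\mathit{yes}$, such that the following holds. For every satisfiable context $C$ and all truth values $x$ of the $L_i$, the resulting objective program with the copies of $C$ has a stable model. It has one containing $\mathit{yes}$ exactly when the query holds for $x$ and $X(C)$. If $\Pi$ is normal, so is $\Lambda$.*

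*Proof.* Describe each $p_i$ by the name of a block and an assignment to one copy of the visible atoms. When this assignment ranges over the models of $C$, we obtain exactly the points of $X(C)$.

By the Cook–Levin construction and the quantifier characterisation of $\mathrm{NP}^{\mathrm{NP}}$ (Wrathall 1976), the query takes the form $\exists y\,\forall z\,\varphi(x,y,z)$. Here $y$ includes the copies, which are required to satisfy $C$, and $\varphi$ is a circuit constructible in polynomial time. If $\Pi$ is normal, $z$ is empty. We may assume that negation is applied only to inputs.

We use the saturation technique of Eiter and Gottlob (1995). Let $\mathit{out}$ be the output gate, and take the rules

$$
\begin{aligned}
x_i&\leftarrow L_i &\qquad y_i&\leftarrow\mathit{not}\ \mathit{not}\ y_i &\qquad \mathit{yes}&\leftarrow\mathit{not}\ \mathit{not}\ \mathit{yes}\\
z_i\vee\bar z_i&\leftarrow\mathit{yes} & z_i&\leftarrow\mathit{yes},\mathit{out} & \bar z_i&\leftarrow\mathit{yes},\mathit{out}
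\end{aligned}
$$

and the constraint $\bot\leftarrow\mathit{yes},\ \mathit{not}\ \mathit{out}$. For a gate $g=u\wedge u'$ add $g\leftarrow u,u'$. For a gate $g=u\vee u'$ add $g\leftarrow u$ and $g\leftarrow u'$. Negated inputs are written $\mathit{not}\ x_i$, $\mathit{not}\ y_i$ and $\bar z_i$.

Fix $x$, $y$ and the value of $\mathit{yes}$. Apart from the constraint, a positive program remains. If $\mathit{yes}$ is false, this program has a least model, which gives a stable model.

Suppose that $\mathit{yes}$ is true. If $\varphi$ holds for all $z$, then every model contains $\mathit{out}$, so any minimal model gives a stable model. If $\varphi$ fails for some $z$, then that assignment and its true gates form a model without $\mathit{out}$. It is properly contained in every model with $\mathit{out}$, because such a model contains all the $z_i$ and $\bar z_i$. So no minimal model satisfies the constraint.

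Finally, the copies of $C$ restrict $y$ in the required way. ∎

**Theorem 2.** *Suppose that a semantics has efficient presentations. Given $\Pi$ of ambiguity at most $2^k$ and an integer $s\ge2$, a randomised algorithm outputs, with probability at least $0.99$, a stratified form of $\Pi$ with $k$ choices and $2\lceil\log|E|/\log s\rceil+4$ layers. It runs in time polynomial in $|\Pi|$, $2^k$ and $s$, and its output is normal if $\Pi$ is normal.*

*Proof.* Choose the probes at random, and assume that the conclusion of Lemma 3 holds. Let $C$ be a satisfiable context and $X=X(C)$. The program we construct will not depend on $C$.

We first express each of the $2t+2$ steps as the choice of a *feasible* object of maximum *score*.

- In the step that samples $S_{j-1}$, the object is a set of triples $(i,b,v)$. It is feasible if, for each triple, some $e\in S_{j-1}$ is sent to $0$ by the $i$-th probe and has value $v$ at bit $b$. Its score is its cardinality. We read entry $i$ as the code $e$ if the triples beginning with $i$ list exactly the values of $e$, and as a blank if there is no such code. The unique optimal object gives the true sample.
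- In a cover step, any list in $X^\ell$ is feasible. Its score is the number of entries it refutes.
- In the check step, the object is a set of pairs $(i,b)$. It is feasible if, for each pair, entry $i$ is a code $e$ and $b\in f(e,p)$ for some $p\in X$. Its score is its cardinality. The output consists of the entries that equal the set of bits paired with their position.

Every step has a feasible object, and scores lie between $0$ and $2Nm$.

Given the earlier samples and covers, membership in $S_j$ is certified by listing a light witness for each bit and each round. By (5), this certificate can be checked with polynomially many evaluations of $f$. Hence the existence of a sequence of feasible objects with prescribed scores is a query.

Define $\mu_1,\dots,\mu_{2t+2}$ in turn. The number $\mu_i$ is the largest $i$-th score of a feasible sequence of length $i$ whose earlier scores are $\mu_1,\dots,\mu_{i-1}$. In a feasible sequence with scores $\mu_1,\dots,\mu_{2t+2}$, each object is optimal given its predecessors, since a better one would contradict the definition of some $\mu_i$. Every such sequence is therefore a run of the procedure, and its output is $\mathit{Sol}(X)$.

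We place the following layers above the $k$ choices.

*Layers $1$ to $2t+2$.* For each $\mu\in\{0,\dots,2Nm\}$, layer $i$ contains the program of Lemma 4 for the query "some feasible sequence has scores $\mu_1,\dots,\mu_{i-1},\mu$". Its inputs are the literals $\mathbf M\,\mathit{yes}$ of the earlier layers. These determine $\mu_1,\dots,\mu_{i-1}$, as the largest values with a positive answer in each layer. The programs in one layer have disjoint objective atoms, and each has a stable model. So each literal $\mathbf M\,\mathit{yes}$ gives the answer to its own query.

*Layer $2t+3$.* This layer also reads $\mathbf M\,c_1,\dots,\mathbf M\,c_k$ as a binary number $c$. Let $L$ range over $\top$ and the subjective literals of $\Pi$. For each $L$, the layer contains the program of Lemma 4, with atom $\mathit{yes}_L$, for the following query: some feasible sequence has scores $\mu_1,\dots,\mu_{2t+2}$, its output has a member $e$ in position $c$, and $L$ is true under $e$. Positions refer to lexicographic order and start at $0$.

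*Layer $2t+4$.* This is $\Pi$ with each subjective literal $L$ replaced by $\mathbf M\,\mathit{yes}_L$, together with $\bot\leftarrow\mathit{not}\ \mathbf M\,\mathit{yes}_\top$. It has the identity map as its copy.

Now apply Observation 1. If $c\ge|\mathit{Sol}(X)|$, the last layer has no stable model. Otherwise its stable models are $\mathrm{SM}[\Pi^e\cup C]$, where $e$ is the member of $\mathit{Sol}(X)$ in position $c$. Since $|\mathit{Sol}(X)|\le2^k$, each member is selected by exactly one $c$. Definition 4 gives the required bijection.

If $C$ is unsatisfiable, neither $\Pi\cup C$ nor $\Gamma[C]$ has a world view, the latter because of its last layer. ∎

## 6 Stratified forms in existing semantics

### 6.1 Gelfond's original semantics

**Lemma 5.** *G91 has efficient presentations with $|E|=3^n$.*

*Proof.* The bits are the blocks and the symbols $a^+$ and $a^-$, for $a\in Q$. A code contains all blocks and, for each $a\in Q$, at least one of $a^+$ and $a^-$.

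The code of a non-empty set $\mathbb W$ contains $a^+$ if $a$ is true in some member of $\mathbb W$, and $a^-$ if $a$ is false in some member. Every code arises in this way. It determines the truth values of the subjective literals, so $\Pi^{\mathbb W}=\Pi^e$ when $e$ is the code of $\mathbb W$.

Assign each rule to a block containing its objective atoms, and let $\Pi_B$ be the rules assigned to $B$. We claim that, for a point $p=\langle B,J\rangle$, the program $\Pi_B^e$ has at most one stable model $T$ with $T\setminus D=J$.

To see this, take the rules of $\Pi_B^e$ with head in $D$ and evaluate their visible atoms in $J$. The result $P$ is a stratified normal program, so it has a unique stable model, computable in polynomial time. The set $T\cap D$ is a model of the Gelfond–Lifschitz reduct of $P$ with respect to $T$. If a proper subset $T'$ were also a model, then $J\cup T'$ would be a model of the reduct of $\Pi_B^e$, because the remaining rules have only visible head atoms. This contradicts the stability of $T$. Hence $T\cap D$ is the stable model of $P$, which proves the claim.

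Write $T(e,p)$ for this $T$ when it exists. Let $f(e,p)=\emptyset$ when it does not, and otherwise let

$$f(e,p)=\{B\}\cup\{a^+\mid a\in Q\cap T\}\cup\{a^-\mid a\in(Q\cap B)\setminus T\}.$$

Computing $f$ takes polynomial time and one stability test. The test is in coNP, and is polynomial for normal programs. The block bits ensure the first requirement of Definition 4.

For the second requirement, let $\mathbb W_e=\mathrm{SM}[\Pi^e\cup C]$. This is the $\sqcup$-product, over all blocks $B$, of the sets of models $T(e,p)$ for the points $p\in X(C)$ of $B$. Therefore $\bigcup_{p\in X(C)}f(e,p)$ contains all blocks exactly when $\mathbb W_e\ne\emptyset$, and in that case it is the code of $\mathbb W_e$.

So $e\in\mathit{Sol}(X(C))$ exactly when $\mathbb W_e$ is non-empty and has code $e$, and then $\mathbb W_e$ is a world view. Conversely, a world view with code $e$ equals $\mathbb W_e$. ∎

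### 6.2 The semantics by Cabalar et al. (2019)

An unfounded family may combine several stable models, whereas a presentation requires that a single point be enough to refute a code. We bridge this difference by recording in the code the order in which atoms become founded.

**Lemma 6.** *C19 has efficient presentations with $|E|=(3n)^n$.*

*Proof.* Let $e$ be a G91 code and $p$ a point of a block $B$, and let $Y\subseteq Q$. If $T=T(e,p)$ exists, let $u(e,p,Y)$ consist of the atoms of $Q$ that lie in some $Z\subseteq T$ which no rule of $\Pi_B$ supports at $T$ avoiding $Y$. Subjective literals are evaluated by $e$. If $T(e,p)$ does not exist, let $u(e,p,Y)=\emptyset$. This function is monotone in $Y$.

Let $\mathbb W$ be a G91-world view of $\Pi\cup C$ with code $e$, and put

$$U(Y)=\bigcup_{p\in X(C)}u(e,p,Y).$$

We claim that $\mathbb W$ is unfounded exactly when $Y\subseteq U(Y)$ for some non-empty $Y\subseteq Q$.

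Suppose that a family of pairs $\langle Z,I\rangle$ shows $\mathbb W$ to be unfounded. Let $Y$ consist of the atoms of $Q$ that lie in some $Z\cap I$. Suppose that a rule supports $Z\cap I$ at $I$ avoiding $Y$. Its positive objective body atoms lie in $I$, and so lie outside $Z$. For each of its body literals $\mathbf K\,a$, the atom $a$ lies in all members of $\mathbb W$ and outside $Y$, and so lies outside all the sets $Z$ of the family. The rule then supports $Z$ at $I$ avoiding the union of those sets, a contradiction.

Hence no rule supports $Z\cap I$ at $I$ avoiding $Y$. The objective atoms of $\Pi_B$ lie in $B$, so no rule of $\Pi_B$ supports $Z\cap I\cap B$ at $I\cap B$ avoiding $Y$. This gives $Y\subseteq U(Y)$. Moreover $Y\ne\emptyset$. Otherwise $I\setminus Z$ would be a model of the Gelfond–Lifschitz reduct of $\Pi^e$ with respect to $I$, contradicting the stability of $I$.

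Conversely, let $\emptyset\ne Y\subseteq U(Y)$. For each $a\in Y$, choose sets $Z\subseteq T$ that put $a$ in $U(Y)$, and extend $T$ to some $I\in\mathbb W$. Only rules of the block of $T$ have heads that meet $Z$, and the union of the chosen sets $Z$ contains $Y$. So these pairs $\langle Z,I\rangle$ show that $\mathbb W$ is unfounded. The claim follows.

The sequence $Y_0=Q$, $Y_j=U(Y_{j-1})$ decreases and reaches the greatest fixpoint of $U$ within $n$ steps. That fixpoint contains every $Y$ with $Y\subseteq U(Y)$. Thus $\mathbb W$ is a C19-world view exactly when $Y_n=\emptyset$.

Add bits $(j,a)$ for $1\le j\le n$ and $a\in Q$. A C19 code is a G91 code $e$ together with the bits $\{(j,a)\mid 1\le j\le n,\ a\in Y_j\}$, for some chain

$$Q=Y_0\supseteq Y_1\supseteq\dots\supseteq Y_n=\emptyset .$$

There are $3^nn^n$ such codes. Extend the value of $f$ by the bits $(j,a)$ with $a\in u(e,p,Y_{j-1})$. The new code is a solution exactly when $e$ is a G91 solution and $Y_j=U(Y_{j-1})$ for all $j$. These equations determine the chain, so the solutions correspond bijectively to the C19-world views.

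Membership in $u(e,p,Y)$ is in NP, by guessing $Z$. If $\Pi$ is normal, take the rules of $\Pi_B$ that have a head, a true body and no literal $\mathbf K\,a$ with $a\in Y$, and keep only their positive objective bodies. A set $Z\subseteq T$ is unsupported exactly when $T\setminus Z$ is closed under these rules. So $u(e,p,Y)$ is $Q\cap T$ minus their least model, which is computable in polynomial time. ∎

We can now assemble the result.

**Main Theorem.** *Let $\Pi$ be a finite ground program with blocks and defined atoms, and let $k\ge0$. Under either G91 or C19, the following are equivalent:*

1. *$\Pi$ has ambiguity at most $2^k$;*
2. *$\Pi$ has a stratified form with $k$ choices;*
3. *$\Pi$ has a stratified form with $k$ choices whose size is bounded by a fixed polynomial in $|\Pi|$ and $2^k$.*

*When they hold, for any integer $s\ge2$, a stratified form with $k$ choices can be computed with probability at least $0.99$ in time polynomial in $|\Pi|$, $2^k$ and $s$. It is normal if $\Pi$ is normal. Its number of layers is*

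$$2\Big\lceil\frac{n\log3}{\log s}\Big\rceil+4\quad\text{under G91,}\qquad 2\Big\lceil\frac{n\log(3n)}{\log s}\Big\rceil+4\quad\text{under C19.}$$

*Proof.* Theorem 2 and Lemmas 5 and 6 give the last statement. With $s=2$, they show that 1 implies 3. Clearly 3 implies 2, and 2 implies 1 by Proposition 1. ∎

Taking $s=3n$ gives $O(n/\log n)$ layers under G91 and $2n+4$ layers under C19. By Theorem 1, the first bound is asymptotically optimal for stratified forms of polynomial size without choices.

**Corollary 1.** *Fix a polynomial $q$. Under G91 and C19, world view existence for programs promised to have ambiguity at most $q(|\Pi|)$ can be decided with bounded error in randomised polynomial time with a $\Sigma_2^p$ oracle. An NP oracle suffices for normal programs.*

*Proof.* Compute a stratified form with $k=\lceil\log q(|\Pi|)\rceil$. For each $I_0$, evaluate its layers by brave and cautious reasoning on objective programs. ∎

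Although ambiguity refers to all contexts, the hypothesis for $k=0$ is no harder to check than the inconsistency of an ordinary program.

**Corollary 2.** *Under G91 and C19, deciding whether a program has ambiguity at most 1 is $\Pi_2^p$-complete, and coNP-complete for normal programs.*

*Proof.* If $\mathit{Sol}(X)$ contains two codes, it still does after we keep only one witness for each of their bits. So ambiguity above 1 is certified by two codes and at most $2N$ points, and is checked by evaluating $f$.

For hardness, let $P$ be objective and $c$ a fresh atom, and take $D=\emptyset$. Then $P\cup\{\mathit{Choice}(c)\}$ has ambiguity at most 1 exactly when $P$ has no stable model. That problem is $\Pi_2^p$-complete (Eiter and Gottlob 1995), and coNP-complete for normal programs (Marek and Truszczyński 1991). ∎

Removing the randomness would have consequences outside logic programming. In Example 1, $\succ$ can be any asymmetric relation given by a circuit. A deterministic polynomial-time translation that preserves normality would therefore place the tournament winner problem of Gilboa et al. (2025) in $\mathrm P^{\mathrm{NP}}$. To our knowledge, that is open.

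### 6.3 The semantics by Gelfond (2011) and Kahl et al. (2015)

These two semantics, G11 and K15, do not satisfy epistemic splitting. Their programs can still be translated into layered programs, evaluated as in Observation 1, under a stronger hypothesis.

**Proposition 2.** *For programs with one block and no defined atoms, the Main Theorem also holds under G11 and K15, with the same number of layers as under G91.*

*Proof.* Both semantics require a world view to equal the set of stable models of a reduct. This reduct replaces each subjective literal $L$ by an objective literal $\rho(L,v)$ that depends only on $L$ and its truth value $v$. Use it as $\Pi^e$. Since there is only one block and $D=\emptyset$, the proof of Lemma 5 applies unchanged.

In Theorem 2, only the last layer needs to change. Replace $L$ by a fresh atom $q_L$, with the rules

$$q_L\leftarrow\rho(L,\mathit{true}),\ \mathbf M\,\mathit{yes}_L\qquad\quad q_L\leftarrow\rho(L,\mathit{false}),\ \mathit{not}\ \mathbf M\,\mathit{yes}_L .$$

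After evaluation, $q_L$ is an explicit definition of the correct body literal. Such definitions preserve stable models up to the new atoms (Ferraris 2005). ∎

## 7 Stratified Forms and Conformant Planning

Cabalar et al. (2021) encode conformant planning by choosing actions with $\mathit{Choice}$ rules, and then defining and testing their effects in higher layers. A stratified form has this same generate, define and test structure. By the Main Theorem, the least number of choices in a stratified form of a program of ambiguity $\nu\ge1$ is exactly $\lceil\log\nu\rceil$.

One might hope to remove the generate part whenever there is at most one conformant plan. The next result shows that this cannot be expected. It also shows that the restriction on defined atoms matters: we cannot hide arbitrary auxiliary atoms from the constraints.

**Theorem 3.** *Under G91 or C19, suppose that a randomised polynomial-time algorithm maps every program with at most one world view to a stratified program which, with probability at least $2/3$, has a world view exactly when the input has one. Then the polynomial hierarchy collapses.*

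*This remains true if the algorithm is only required to work for programs that keep at most one world view under all sets of objective constraints on their queried atoms. It also remains true if input and output are both normal.*

*Proof.* Let $\psi(x)$ be a formula $\neg\exists y\,\forall z\,\varphi(x,y,z)$ with at most one solution $x\in\{0,1\}^n$, where $n\ge1$. When $z$ is empty, we can read $x$ as a set of actions, $y$ as an initial state and $\varphi$ as failure of the goal. Then $\psi$ describes the one-step conformant plans.

Take rules (1) and (2), and the program from the proof of Lemma 4 for $\exists y\,\forall z\,\varphi$, with inputs $\mathbf M\,a_i$ and no copies. Add, for each $i$,

$$\bot\leftarrow a_i,\ \mathit{not}\ \mathbf M\,a_i,\ \mathit{not}\ \mathit{yes}\qquad\quad \bot\leftarrow\mathit{not}\ a_i,\ \mathbf M\,a_i,\ \mathit{not}\ \mathit{yes}.$$

Every $\mathbf K$ is negated, so the two semantics agree. The program is normal when $z$ is empty.

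Let $C$ be a set of objective constraints on the $a_i$, and assume a package $G$. If $\psi(G)$ holds, then $\mathit{yes}$ is always false, and the stable models yield just the package $G$, provided that $G\models C$. If $\psi(G)$ fails, they yield all the models of $C$.

Thus $G$ gives a world view exactly when $G\models C$ and either $\psi(G)$ holds or $G$ is the only model of $C$. There is at most one world view for every $C$. For $C=\emptyset$, there is one exactly when $\psi$ has a solution.

World view existence for stratified programs is in $\mathrm P^{\Sigma_2^p}$ by Observation 1. So the assumed algorithm decides, with bounded error and a $\Sigma_2^p$ oracle, whether such a $\psi$ has a solution. Majority voting makes its error exponentially small.

Now take a formula of the same form with any number of solutions, and conjoin $h(x)=0$ for a random probe $h$ on $\mathbb F_2^n$. If there was no solution, there is still none. Otherwise, by Lemma 2, exactly one remains with probability at least $1/(8(n+1))$. Trying $O(n)$ probes gives

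$$\Sigma_3^p\subseteq\mathrm{BPP}^{\Sigma_2^p}\subseteq\mathrm P^{\Sigma_2^p}/\mathrm{poly}.$$

The theorem of Karp and Lipton (1980) relativises: if $\mathrm{NP}^A\subseteq\mathrm P^A/\mathrm{poly}$, then the hierarchy relative to $A$ collapses to its second level. With a $\Sigma_2^p$-complete $A$, the polynomial hierarchy collapses to $\Sigma_4^p$.

In the normal case, take $z$ empty. The same argument with an NP oracle gives a collapse to $\Sigma_3^p$. ∎

## 8 Conclusions

We have proved a converse of the epistemic stratification theorem for finite ground programs. Under G91 and C19, a program that keeps at most one world view under local constraints can be replaced by a stratified program of polynomial size. The meaning of the replacement is fixed by supra-ASP and epistemic splitting alone. For programs of larger ambiguity, the only cycles needed are $\mathit{Choice}$ rules, and their least number is the logarithm of the ambiguity, rounded up.

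Table 1 collects the bounds on layers.

| | G91 | C19 | G11, K15 |
|---|---|---|---|
| Constraints in the hypothesis | local | local | all objective |
| Layers that always suffice | $O(n/\log n)$ | $O(n)$ | $O(n/\log n)$ |
| Layers that may be needed | $\Omega(n/\log n)$ | $\Omega(n/\log n)$ | not determined |

*Table 1. Stratified forms of polynomial size, without choices, for programs of ambiguity at most 1.*

The polynomial in our construction has high degree, and we do not propose it as a solving method. We leave open the logarithmic gap for C19, and whether the size must grow polynomially with $2^k$. The semantics of Fariñas del Cerro et al. (2015) and Shen and Eiter (2016) compare candidate world views with each other, and our argument does not cover them.
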